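\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Growth Thresholds for Randomly Ordered Strings]{Growth Thresholds for Randomly Ordered Strings of Projections onto Infinitely Many Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given infinitely many closed convex sets with a common point, consider the algorithm whose $k$th iteration projects once, in some order, onto each of the first $m_k$ sets. Call a sequence of orders \emph{universal} in $\R^n$ if it makes the algorithm converge to a common point for every such problem in $\R^n$. By a theorem of Kong, Pajoohesh, and Herman, all sequences of orders are universal when $m_k\to\infty$ and $\sum 1/m_k=\infty$. We find how far this growth condition can be relaxed when ``all'' is replaced by ``almost all,'' the orders being independent and uniformly random. For $m_k=\lceil\exp(k^\gamma)\rceil$ and $n\geq3$, almost every sequence is universal if $0<\gamma\leq1/2$, and almost none is universal if $\gamma>1/2$. The plane is exceptional: for $m_k=\lceil a^k\rceil$, almost every sequence is universal in $\R^2$ if $1<a\leq2$, and almost none if $a>2$. The nontrivial sets in our counterexamples are half-spaces, chosen with knowledge of the orders.
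\end{abstract}

\maketitle

\section{Introduction}

In a \emph{convex feasibility problem} one is given closed convex sets that have a common point and is asked to approximate such a point. If there are infinitely many sets, an iteration can use only some of them, and the supply of sets in use must be enlarged as the computation proceeds. This paper is about the speed at which it may be enlarged.

Kong, Pajoohesh, and Herman \cite{KPH19} gave sufficient conditions for string-averaging algorithms to converge in this setting. Their Second Convergence Theorem imposes no geometric condition on the sets, so the rules it admits for choosing projections succeed on \emph{every} problem. In their Example~2, iteration $k$ is a single string that runs through the first $k$ sets in an arbitrary order. The same reasoning (\cite[Cor.~3.2]{KPH19} with $f_k=1/m_k$) allows the first $m_k$ sets to be used whenever $m_k\to\infty$ and
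\begin{equation}\label{harmonic}
\textstyle\sum_{k}1/m_k=\infty.
\end{equation}
For arbitrary orders this condition cannot be improved, as an easy example in sec.~\ref{outline} shows. We ask what happens for typical orders. If the orders are drawn at random once and for all, does the resulting algorithm still succeed on every problem?

Earlier work that we know of does not answer this question. The hypotheses of the Second Convergence Theorem force the reciprocals of the positions of each nontrivial set in the successive strings to have a divergent sum. For random orders that sum has expectation at most $\sum(1+\log m_k)/m_k$, so the theorem is almost surely inapplicable once $m_k\geq k^{1+\epsilon}$. Other deterministic results for infinite collections concern parallel steps \cite{Comb97}, assume a form of periodicity \cite{EsMo26}, or use estimates that deteriorate with the number of operators composed in an iteration \cite{BaCe26}. Almost sure convergence theorems for random projections and related iterations, such as those of \cite{CoPe15,Nedi10}, fix the problem before the random choices are made. The studies of random reordering in \cite{HaXi24,OsZh17}, and of typical projection orders in \cite{MCB22,Thim23}, deal with finitely many sets.

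\subsection{Notation and Definitions}

Let $m_1\leq m_2\leq\cdots$ be an unbounded sequence of positive integers. We call $\{1,\dots,m_k\}$ the $k$th \emph{pool}. A \emph{schedule} is a sequence $(\iota^k)_{k\geq1}$ in which $\iota^k$ is a permutation of the $k$th pool.

A \emph{problem} in $\R^n$ consists of closed convex sets $C_1,C_2,\ldots\subseteq\R^n$ with a common point, together with a seed point $x^1$. As in \cite{KPH19}, we allow $C_i=\R^n$. Let $P[\iota]$ be the operator that applies the Euclidean projections onto the sets indexed by $\iota$, in the order listed. The iterates are
\[
x^{k+1}=P[\iota^k](x^k)\qquad(k\geq1),
\]
and we call this computation \emph{sweep} $k$. A schedule \emph{solves} the problem if $(x^k)$ converges to a point of $\bigcap_iC_i$. It is \emph{universal in} $\R^n$ if it solves every problem in $\R^n$.

In the \emph{random schedule} the permutations are independent and uniformly distributed. We generate them from independent variables $U_{i,k}$ that are uniform on $(0,1)$: in sweep $k$, the index $i\leq m_k$ is used at time $k+U_{i,k}$. This time is a \emph{stamp} of $i$. Discarding a null event, we assume that the stamps are distinct and irrational. We write $x(t)$ for the point obtained after all projections with stamps at most $t$, so that $x(k)=x^k$.

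A single projection is a \emph{step}. If it carries $z-\Delta$ to $z$, its \emph{displacement} is $\Delta$ and its \emph{loss} is $\lambda=\|z-\Delta\|^2-\|z\|^2$. In a sum over steps, the letters $\Delta$, $\lambda$, and $i$ denote the displacement, loss, and index of the current step. We write $d(y,C)$ for the distance from $y$ to $C$. A problem is \emph{normalized} if $0\in\bigcap_iC_i$ and $\|x^1\|\leq1$. Any problem can be normalized by translating and scaling it.

\subsection{Outline of the Main Results}\label{outline}

We first explain why \eqref{harmonic} is the right condition for arbitrary schedules, using a variant of the rotating examples in \cite[Ex.~4.1]{Comb97} and \cite[sec.~2.1]{KPH19}. Suppose $m_1\geq4$ and $\sum1/m_k<\infty$. List the dyadic rationals in $(0,1]$ as $(\theta_i)=(1,\frac12,\frac14,\frac34,\frac18,\dots)$, and let $C_i\subset\R^2$ be the line through $0$ at angle $\pi\theta_i$. Start at $(1,0)$ and order every sweep by increasing $\theta_i$. Sweep $k$ turns the point through the angle $\pi$, in steps of angle at most $\min(\pi/4,2\pi/m_k)$. It multiplies the norm by at least $\exp(-2\pi^2/m_k)$, so the iterates diverge.

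Our two convergence theorems show that typical schedules tolerate far faster growth. The random schedule is almost surely universal in every $\R^n$ if $\liminf(\log m_k)/\sqrt k<\infty$ (Theorem~\ref{general}). It is almost surely universal in $\R^2$ if $m_k=O(2^k)$ (Theorem~\ref{planar}).

Our two divergence theorems give matching counterexamples. The random schedule is almost surely not universal in $\R^2$ if $m_k-m_{k-1}\geq a^k$ for some $a>2$ and all large $k$ (Theorem~\ref{planardiv}). For $n\geq3$, it is almost surely not universal in $\R^n$ if $m_k-m_{k-1}\geq\exp(k^\gamma)$ for some $\gamma>1/2$ and all large $k$ (Theorem~\ref{spatialdiv}).

Applying the divergence theorems with a slightly smaller $a$ or $\gamma$, we obtain exact thresholds, with the critical cases included.

\begin{corollary}\label{thresholds}\leavevmode
\begin{enumerate}
\item Let $n\geq3$ and $m_k=\lceil\exp(k^\gamma)\rceil$. The random schedule is universal in $\R^n$ with probability $1$ if $0<\gamma\leq1/2$, and with probability $0$ if $\gamma>1/2$.
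\item Let $m_k=\lceil a^k\rceil$. The random schedule is universal in $\R^2$ with probability $1$ if $1<a\leq2$, and with probability $0$ if $a>2$.
\end{enumerate}
\end{corollary}

The counterexamples have to depend on the schedule. A problem fixed in advance is solved almost surely, however fast the pools grow (Proposition~\ref{fixed}).

\section{General Convergence Theorem}

\begin{theorem}[General Convergence Theorem]\label{general}
If $\liminf_{k\to\infty}(\log m_k)/\sqrt k<\infty$, then the random schedule is almost surely universal in $\R^n$ for every $n$.
\end{theorem}

\subsection{Preliminary Results}

The lemmas of this subsection need no hypothesis on the growth of the pools. The first collects standard facts about projections.

\begin{lemma}\label{basic}
The following hold for every normalized problem.
\begin{enumerate}
\item A step that ends at $z$ satisfies $\Delta\cdot z\leq0$ and $\|\Delta\|^2\leq\lambda$. Thus $\|x(t)\|$ is nonincreasing, and the sum of all losses is at most $1$.
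\item A step with index $i$ satisfies $\|\Delta\|\,d(y,C_i)\geq-\Delta\cdot y-\lambda/2$ for all $y\in\R^n$.
\item If the problem is not solved, there are an integer $q$ and a number $\delta>0$ such that
\begin{equation}\label{failure}
\max_{i\leq q}d(x(t),C_i)\geq\delta\qquad\text{for all }t\geq1.
\end{equation}
In particular, $\|x(t)\|\geq\delta$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $0\in C_i\subseteq\{y\mid\Delta\cdot(y-z)\geq0\}$ and $\lambda=\|\Delta\|^2-2\Delta\cdot z$. Assertions 1 and 2 follow. If no $q$ and $\delta$ satisfy \eqref{failure}, choose times $t_q$ with $\max_{i\leq q}d(x(t_q),C_i)<1/q$. A cluster point $c$ of $(x(t_q))$ lies in every $C_i$. Then $\|x(t)-c\|$ is nonincreasing and has infimum $0$, so the problem is solved.
\end{proof}

A \emph{block} is a time interval $I=[K,K+J]$, where $K$ and $J$ are positive integers. Its pool is $\{1,\dots,m_K\}$. The stamps of a nonempty subset $S$ of this pool cut $I$ into open intervals, which we call the \emph{gaps} of $S$. We say that $S$ is \emph{$(p,\kappa)$-dispersed} in $I$ if every subset of $I$ of measure at least $pJ$ meets at least $\kappa J|S|+1$ gaps of $S$. For $0<4\kappa<p<1$, put
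\[
\omega=\omega(p,\kappa)=(1-p+4\kappa)\bigl(e/(2\kappa)\bigr)^{4\kappa}.
\]
Note that $\omega\to1-p$ as $\kappa\to0$. The next lemma is a union bound of the kind used to construct expanders \cite{Pins73}.

\begin{lemma}\label{dispersed}
If $\kappa Js\geq1$, the probability that some $s$-element subset of the pool of $I$ fails to be $(p,\kappa)$-dispersed in $I$ is at most $(e\,m_K\,\omega^J/s)^s$.
\end{lemma}

\begin{proof}
If $S$ is such a subset, then at most $2\kappa Js$ of its gaps have total length at least $pJ$. Divide $I$ into $Js$ cells of length $1/s$. The whole cells inside a gap cover all but at most $2/s$ of its length. Hence the stamps of $S$ miss a set $V$ of measure at least $(p-4\kappa)J$ that is a union of at most $2\kappa Js$ runs of consecutive cells.

Such a set $V$ is determined by the first cells and the last cells of its maximal runs. As $\sum_{j\leq\alpha L}\binom Lj\leq(e/\alpha)^{\alpha L}$ for $0<\alpha\leq1$, there are at most $(e/(2\kappa))^{4\kappa Js}$ possibilities. If $V$ has measure $b_k$ in sweep $k$, the stamps of a given $S$ miss it with probability $\prod_k(1-b_k)^s$. This is at most $(1-p+4\kappa)^{Js}$, by the inequality of arithmetic and geometric means. Finally, there are at most $(e\,m_K/s)^s$ choices of $S$.
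\end{proof}

Dispersion forces the trajectory to make many separate trips, from any large set of times to the sets of the pool.

\begin{lemma}\label{trips}
Let $s_0\geq0$, and suppose every subset of the pool of $I$ with more than $s_0$ elements is $(p,\kappa)$-dispersed in $I$. Let $B\subseteq I$ have measure at least $pJ$, and let $u_1,\dots,u_{m_K}\in[0,1]$. Then there are finitely many times $t_1<t_1'<t_2<t_2'<\cdots$ in $I$ such that $t_j\in B$, $t_j'$ is a stamp of an index $i_j\leq m_K$, and
\[
\textstyle\sum_ju_{i_j}\geq\kappa J\bigl(\sum_{i\leq m_K}u_i-s_0\bigr).
\]
\end{lemma}

\begin{proof}
We may assume that $B$ contains no stamp. Choose one point of $B$ from each gap of the whole pool that meets $B$, and call these points $t_1<t_2<\cdots$. Among the indices of the pool that have a stamp between $t_j$ and the next chosen point (or the end of $I$), let $i_j$ maximize $u_i$, and let $t_j'$ be such a stamp of $i_j$. Omit the last chosen point if no stamp of the pool follows it in $I$.

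For $0\leq\tau<1$ let $S_\tau=\{i\mid u_i>\tau\}$, and suppose $|S_\tau|>s_0$. At least $\kappa J|S_\tau|$ gaps of $S_\tau$ meet $B$ and end at a stamp of $S_\tau$. The last chosen point $t_j$ in each of these gaps has $u_{i_j}>\tau$. So for every $\tau$ the number of $j$ with $u_{i_j}>\tau$ is at least $\kappa J(|S_\tau|-s_0)$. Integrate over $\tau$.
\end{proof}

\subsection{Proof of the General Convergence Theorem}

It is enough to treat one $n$. By hypothesis there are a number $A\geq1$ and an infinite set $\mathcal K$ of positive integers such that $Km_{2K}\leq e^{A\sqrt K}$ for $K\in\mathcal K$. Put $p=\frac12(1+32n)^{-n}$. Choose $\kappa$ so that $\omega<1$, and then $D\geq1$ so that $e^A\omega^D\leq e^{-1}$. For $K\in\mathcal K$ define
\[
J=\lceil D\sqrt K\rceil,\qquad H=\lfloor K/J\rfloor,\qquad I_h=[K+hJ,K+(h+1)J]\quad(0\leq h<H).
\]
For large $K$, Lemma~\ref{dispersed} bounds by $H\sum_{s\geq1}e^{(1-\sqrt K)s}$ the probability that some nonempty subset of the pool of some $I_h$ is not $(p,\kappa)$-dispersed in $I_h$. By the Borel--Cantelli lemma, almost surely this happens for only finitely many $K\in\mathcal K$. Fix such an outcome. The rest of the argument is deterministic.

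Suppose some normalized problem is not solved, and take $q$ and $\delta$ from \eqref{failure}. Let $K\in\mathcal K$ be large. For $0\leq h\leq H$ define the norm
\[
\textstyle N_h(y)=\|y\|+\sum_{\text{steps in }[K,K+hJ]}|\Delta\cdot y|,
\]
and let $N_h^*(v)=\max\{v\cdot y\mid N_h(y)\leq1\}$ be its dual. We first find a block in which the trajectory is short in the dual norm. The argument is an analog of the determinant estimate used in stochastic regression \cite{LaWe82}.

\begin{lemma}\label{volume}
There is a constant $\Lambda$ such that, for every large $K\in\mathcal K$, some $h<H$ satisfies $\sum_{\text{steps in }I_h}N_h^*(\Delta)\leq\Lambda$.
\end{lemma}

\begin{proof}
Denote this sum by $\Lambda_h$. The unit ball $Z_h$ of $N_h^*$ is the Minkowski sum of the Euclidean unit ball and the segments $[-\Delta,\Delta]$ of the steps in $[K,K+hJ]$. For $\Delta\neq0$, let $V$ be the $(n-1)$-dimensional volume of the projection of $Z_h$ on $\Delta^\perp$. The longest chord of $Z_h$ parallel to $\Delta$ has length $2\|\Delta\|/N_h^*(\Delta)$, so $N_h^*(\Delta)\vol Z_h\leq2\|\Delta\|V$. Adding $[-\Delta,\Delta]$ to any convex body that contains $Z_h$ increases its volume by at least $2\|\Delta\|V$. Therefore $\vol Z_{h+1}\geq(1+\Lambda_h)\vol Z_h$.

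Since $Z_H$ lies in the ball of radius $1+Km_{2K}$, we get $\prod_{h<H}(1+\Lambda_h)\leq(1+e^{A\sqrt K})^n$. The lemma follows because $H\geq\sqrt K/(2D)$ for large $K$.
\end{proof}

\subsubsection*{Completion of the Proof}
Fix this $h$, and write $I$, $N$, $N^*$ for $I_h$, $N_h$, $N_h^*$. If $t<t'$, then $\|x(t')\|\leq\|x(t)\|$, and hence
\[
\|x(t)-x(t')\|^2\leq2(x(t)-x(t'))\cdot x(t)\leq2N^*(x(t)-x(t'))\,N(x(t)).
\]
So any disjoint intervals $[t_j,t_j']\subseteq I$ satisfy
\begin{equation}\label{short}
\sum_j\frac{\|x(t_j')-x(t_j)\|^2}{2N(x(t_j))}\leq\Lambda.
\end{equation}
Let $\sigma$ be a median of $N(x(t))$ for $t$ uniform in $I$. We use \eqref{short} twice, to bound $\sigma$ from below and from above.

At least $J/2$ sweeps of $I$ contain a time $t$ with $N(x(t))\leq\sigma$. By \eqref{failure}, $x(t)$ is at distance at least $\delta$ from some $C_i$ with $i\leq q\leq m_K$, and the trajectory enters that set during the next sweep. Discarding the last sweep and keeping sweeps of one parity, we obtain at least $J/8$ disjoint intervals, each contributing at least $\delta^2/(2\sigma)$ to \eqref{short}. Thus
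\begin{equation}\label{sigmalow}
\Lambda\geq J\delta^2/(16\sigma).
\end{equation}
In particular $\sigma\geq16$, as $K$ is large.

The usual volume bound for nets shows that the unit sphere of $N$ can be covered by $(1+32n)^n$ sets of $N$-diameter at most $1/(8n)$. So there is a set $B\subseteq I$ of measure at least $pJ$ on which $N(x(t))\geq\sigma$ and $x(t)/N(x(t))$ stays in one of these sets. Let $u$ be one value of $x(t)/N(x(t))$ on $B$. Then $N(u)=1$ and $\|u\|\leq1/\sigma$. For $i$ in the pool of $I$, put
\[
v_i=\min_{t\in B}\frac{d(x(t),C_i)}{N(x(t))}\in[0,1].
\]
Call the steps in $[K,K+hJ]$ \emph{old}. By assertion 2 of Lemma~\ref{basic}, and because $v_i\geq0$, each old step satisfies
\begin{equation}\label{oldstep}
\|\Delta\|v_i\geq\max(0,-\Delta\cdot u)-\frac{N^*(\Delta)}{8n}-\frac{\lambda}{2\sigma}.
\end{equation}

We sum \eqref{oldstep} over the old steps. Since $\sum|\Delta\cdot u|=1-\|u\|$ and $\|\sum\Delta\|\leq2$, the first terms add up to at least $(1-3/\sigma)/2$. By Auerbach's lemma there is a basis $w_1,\dots,w_n$, with $N(w_l)=1$, in which every vector of the unit ball of $N$ has coordinates in $[-1,1]$. Hence $\sum N^*(\Delta)\leq\sum_l\sum|\Delta\cdot w_l|\leq n$. It follows that
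\[
\textstyle\sum_{\text{old steps}}\|\Delta\|v_i\geq\frac38-\frac2\sigma\geq\frac14.
\]
Let $E_K$ be the total loss in $[K,2K]$. No index occurs in more than $K$ old steps, so the Cauchy--Schwarz inequality gives $E_KK\sum_iv_i^2\geq1/16$.

Now apply Lemma~\ref{trips} with $s_0=0$ and $u_i=v_i^2$. Since $x(t_j')\in C_{i_j}$, the $j$th interval contributes at least $\sigma v_{i_j}^2/2$ to \eqref{short}. Therefore $E_K\Lambda\geq\kappa J\sigma/(32K)$. Multiplying by \eqref{sigmalow}, we find that
\[
E_K\Lambda^2\geq\frac{\kappa J^2\delta^2}{512K}\geq\frac{\kappa\delta^2}{512}
\]
for all large $K\in\mathcal K$. This is impossible, because the losses are summable and so $E_K\to0$.\qed

\section{Planar Convergence Theorem}

\begin{theorem}[Planar Convergence Theorem]\label{planar}
If $m_k=O(2^k)$, then the random schedule is almost surely universal in $\R^2$.
\end{theorem}

Let $Q(K)$ be the supremum of $\sum_j\|x(t_j')-x(t_j)\|^2$ over all finite families of disjoint intervals $[t_j,t_j']\subseteq[1,K]$. We will show that, for an unsolved problem, $Q$ is roughly squared before $K$ is doubled, and that this cannot continue.

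\subsection{A Useful Lemma}

\begin{lemma}\label{sector}
Suppose a normalized problem in $\R^2$ is not solved. Then $Q(K)\to\infty$, and there is a constant $C$ with the following property. For every block $[K,K+J]$ and every integer $M\geq2$, the block has a subset $B$ of measure at least $\frac12(1-1/M)J$ such that
\begin{equation}\label{QF}
Q(K)\leq CM^2\bigl(1+\sqrt{KF}\bigr),\qquad\text{where }F=\sum_{i\leq m_K}\min_{t\in B}d(x(t),C_i)^2.
\end{equation}
\end{lemma}

\begin{proof}
If $Q$ were bounded, $x(t)$ would converge. Its limit would lie in every $C_i$, since each $C_i$ is entered at arbitrarily late times. So $Q(K)\to\infty$.

We have $\delta\leq\|x(t)\|\leq1$ by Lemma~\ref{basic}, and the implied constants below depend only on $\delta$. By assertion 1 of that lemma, a step changes the polar angle by an amount $\psi$ with $|\psi|<\pi/2$. Moreover $\psi^2=O(\|\Delta\|^2)=O(\lambda)$, and the step changes the norm by $O(\lambda)$. Put $\tau(\phi)=(-\sin\phi,\cos\phi)$. A step ending at $z$ therefore satisfies
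\begin{equation}\label{tangent}
\Delta=\|z\|\,\psi\,\tau(\phi)+O(\lambda)
\end{equation}
for every $\phi$ between its initial and final polar angles.

By taking quantiles, choose a nonempty $\pi$-periodic set $\Xi\subset\R$, with at most $M$ points in $[0,\pi)$, that has the following property. If $\xi<\xi'$ are consecutive points of $\Xi$, the polar angle of $x(t)$ lies in $(\xi,\xi')+\pi\Z$ during at most a fraction $1/M$ of the block. Number the intervals $(\xi,\xi')$ modulo $\pi$ by $j$. For each $j$, either the closed sector with angles $[\xi',\xi+\pi]$ or the opposite sector contains $x(t)$ on a subset $B_j$ of the block of measure at least $\frac12(1-1/M)J$. Define
\[
v_{ij}=\min_{t\in B_j}d(x(t),C_i),\qquad g_j(\phi)=\max\Bigl(0,\min_{t\in B_j}\bigl(-\tau(\phi)\cdot x(t)\bigr)\Bigr),
\]
and $f_\pm(\phi)=\frac12\sum_j\bigl(g_j(\phi)\pm g_j(\phi+\pi)\bigr)$. If $\phi$ is in the $j$th interval, then $\tau(\phi)\cdot x(t)$ has constant sign on $B_j$ and has absolute value at least $\delta\sin d(\phi,\Xi)$ there. Hence
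\begin{equation}\label{fplus}
f_+(\phi)\geq(\delta/\pi)\,d(\phi,\Xi).
\end{equation}

By \eqref{tangent} and assertion 2 of Lemma~\ref{basic}, a step with $\psi\geq0$ satisfies $\|\Delta\|v_{ij}\geq\delta|\psi|g_j(\phi)-O(\lambda)$ for all $\phi$ that it crosses. If $\psi<0$, the same is true with $g_j(\phi+\pi)$. Join the successive polar angles up to time $K$, lifted to $\R$, into a piecewise linear path. Averaging over $\phi$ and summing over $j$ and over the steps, we obtain
\begin{equation}\label{pathint}
\sum_j\sum_{\text{steps in }[1,K]}\|\Delta\|v_{ij}\geq\delta\int f_+\,|d\phi|+\delta\int f_-\,d\phi-O(M),
\end{equation}
where the integrals are along the path. The second integral is $O(M)$, because $|f_-|\leq M$ and $f_-(\phi+\pi)=-f_-(\phi)$.

Between times $t<t'$ the path covers an interval of length $l$, where $l$ is the smaller of $\pi$ and the absolute change in the lifted angle. The set $\Xi$ cuts this interval into at most $M+1$ pieces, so the integral of $d(\phi,\Xi)$ over it is at least $l^2/(4M+4)$. Also $\|x(t')-x(t)\|^2\leq2l^2+2(\|x(t)\|-\|x(t')\|)$. Summing over disjoint time intervals and using \eqref{fplus}, we get $Q(K)\leq2+O(M)\int f_+\,|d\phi|$.

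By the Cauchy--Schwarz inequality, the left side of \eqref{pathint} is at most $M\max_j(K\sum_{i\leq m_K}v_{ij}^2)^{1/2}$. So \eqref{QF} holds with $B=B_j$ for a maximizing $j$.
\end{proof}

\subsection{Proof of the Planar Convergence Theorem}

We use two choices of parameters.
\begin{enumerate}
\item[(a)] $M=2$, $p=1/4$, $J=4K$, $s_0=0$, and a constant $\kappa$ for which $\omega\leq4/5$.
\item[(b)] $M=K^2$, $p=\frac12(1-K^{-2})$, $\kappa=K^{-2}$, $J=K-b$, and $s_0=2^{3b/2}$, where $b$ is any integer with $3\log_2K\leq b\leq2K/3$.
\end{enumerate}
In case (a) we have $m_K\omega^J=O(0.82^K)$. In case (b) we have $2\omega=1+O(K^{-2}\log K)$, so for large $K$ and $s>s_0$ we have $e\,m_K\omega^J/s=O(2^{-b/2})\leq1/2$. Also $s_0\geq K^4$ in this case. By Lemma~\ref{dispersed} and the Borel--Cantelli lemma, the hypothesis on dispersion in Lemma~\ref{trips} almost surely holds in $[K,K+J]$ for all large $K$ and all these choices. Fix such an outcome, and suppose some normalized problem is not solved.

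Apply Lemma~\ref{trips} to the set $B$ of Lemma~\ref{sector}, with $u_i=\min_{t\in B}d(x(t),C_i)^2$. This gives
\begin{equation}\label{FQ}
Q(K+J)\geq\kappa J(F-s_0).
\end{equation}
With choice (a), \eqref{QF} and \eqref{FQ} yield $Q(5K)\geq cQ(K)^2$ for some $c>0$ and all large $K$. Iterating from a large $K$ with $cQ(K)\geq2$, we get $cQ(5^jK)\geq2^{2^j}$. As $Q$ is nondecreasing, the integer $b(K)=\lfloor\log_2Q(K)\rfloor$ satisfies
\begin{equation}\label{superlog}
b(K)/\log K\to\infty.
\end{equation}
Since $F\leq m_K$, \eqref{QF} with $M=2$ also gives $b(K)\leq2K/3$ for large $K$.

We may therefore use choice (b) with $b=b(K)$. For large $K$, \eqref{QF} and \eqref{superlog} imply $F\geq K^{-10}Q(K)^2\geq2s_0$. Then \eqref{FQ} gives $Q(2K-b(K))\geq K^{-12}Q(K)^2$, whence
\[
b\bigl(2K-b(K)\bigr)\geq2b(K)-13\log_2K.
\]
Take $K_0$ large and put $K_{j+1}=2K_j-b(K_j)$. Then $K_0\leq K_j\leq2^jK_0$, and so, by \eqref{superlog},
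\[
\frac{b(K_j)}{2^j}\geq b(K_0)-13\sum_{l\geq0}\frac{l+\log_2K_0}{2^{l+1}}\geq2\qquad\text{for all }j.
\]
It follows that $K_{j+1}/2^{j+1}\leq K_j/2^j-1$ for all $j$, which is impossible for positive numbers.\qed

\section{Planar Divergence Theorem}

\begin{theorem}[Planar Divergence Theorem]\label{planardiv}
Suppose $a>2$ and $m_k-m_{k-1}\geq a^k$ for all large $k$. Then almost surely there is a problem in $\R^2$ on which the iterates of the random schedule have exactly two cluster points. Each of its sets is either $\R^2$ or a half-plane whose boundary contains $0$.
\end{theorem}

\subsection{Why the Problem Must Depend on the Schedule}

The following observation is in the spirit of the convergence theorems of \cite{CoPe15,Nedi10}.

\begin{prop}\label{fixed}
For any pool sizes, a given problem in $\R^n$ is almost surely solved by the random schedule.
\end{prop}

\begin{proof}
Normalize the problem, and fix $q$ and a rational $\delta>0$. For $m_k\geq q$, let $\tilde x_k(t)$, $k\leq t\leq k+1$, be the trajectory from $x^k$ when the indices $1,\dots,q$ are left out of sweep $k$. Projections are nonexpansive, so $\|\tilde x_k(t)-x(t)\|$ is at most the total length of the $q$ omitted steps of $x$. This bound tends to $0$.

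Let $A_k$ be the event that $\max_{i\leq q}d(\tilde x_k(t),C_i)\geq\delta/2$ throughout the sweep. Let $D_k$ be the event that $d(\tilde x_k(k+U_{i,k}),C_i)\geq\delta/2$ for some $i\leq q$. Only finitely many $D_k$ occur, since $x(k+U_{i,k})\in C_i$. Given the earlier sweeps and the $U_{i,k}$ with $i>q$, the conditional probability of $D_k$ is at least $1/q$ on $A_k$. By L\'evy's conditional Borel--Cantelli lemma, almost surely only finitely many $A_k$ occur. So \eqref{failure} has probability $0$ for each of the countably many pairs $(q,\delta)$.
\end{proof}

\subsection{Plans}

This subsection reduces both divergence theorems to deterministic constructions. It applies in any $\R^n$.

A \emph{move} is a pair $z\to z'$ of unit vectors whose distance $l=\|z-z'\|$ lies in $(0,1]$. Its \emph{cost} is $l^2$. Its \emph{wall} is the hyperplane through $0$ with normal
\begin{equation}\label{normal}
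\nu=z-(z\cdot z')z'=z-z'+\tfrac12l^2z',
\end{equation}
and its \emph{half-space} is $\{y\mid\nu\cdot y\leq0\}$. For $r>0$, projection on this half-space carries $rz$ to $r(1-l^2/2)z'$. A \emph{route} is a finite, possibly empty, chain of moves $z_0\to z_1\to\cdots\to z_L$, and its cost is the sum of their costs. Negating a route changes neither its cost nor its walls.

Let $W$ be a hyperplane through $0$ and $y$ a unit vector. A \emph{detour for $W$ at $y$} is a route designated as being of one of two kinds.
\begin{itemize}
\item A \emph{visit} is a route from $y$ to $y$ with a vertex on $W$.
\item A \emph{rebound} is a route $y\to z\to y$ in which $z$ is the normalized projection of $y$ on $W$.
\end{itemize}
Every move \emph{creates} its wall, except that the first move of a rebound creates nothing. Walls are always counted with multiplicity.

A \emph{plan} starting at $k_0\geq2$ specifies, for each \emph{round} $k\geq k_0$, a unit vector $y_k$, a positive integer $J_k$, and finitely many routes:
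\begin{enumerate}
\item[(i)] a route from $y_k$ to $-y_k$;
\item[(ii)] a route from $y_k$ to $y_{k+1}$;
\item[(iii)] detours at $y_k$, including one for each wall created in a round $j$ with $j+J_j<k$.
\end{enumerate}
Let $N_k$ be the number of walls created in rounds $k_0,\dots,k$.

\begin{lemma}\label{realize}
Suppose a plan has finite total cost and
\begin{equation}\label{supply}
m_k-m_{k-1}\geq2^{J_k}k^3N_k^4\qquad\text{for all }k\geq k_0.
\end{equation}
Then, with probability at least $1-\sum_{k\geq k_0}(8k^{-2}+e^{-k})$, there is a problem whose iterates are $x^k=(-1)^{k-k_0}r_ky_k$ for $k\geq k_0$, where $r_k$ decreases to a positive limit. Each of its sets is either $\R^n$ or a half-space whose boundary contains $0$.
\end{lemma}

\begin{proof}
Put $\varsigma_k=(-1)^{k-k_0}$. Define the \emph{resting direction} to be $\varsigma_ky_k$ in the first half of sweep $k$ and $-\varsigma_ky_k$ in the second half. Any half-space whose boundary contains $0$ contains at least one of these two vectors.

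In sweep $k\geq k_0$ we will \emph{recruit} some indices in $(m_{k-1},m_k]$, at most one for each wall created in round $k$. A recruit is given a half-space bounded by its wall, and we will ensure that this half-space contains the resting direction at the recruit's stamps in sweeps $k+1,\dots,k+J_k$. Every other index is given the set $\R^n$. We take $x^1=y_{k_0}$, so that $x^{k_0}=y_{k_0}$.

Suppose the construction has reached sweep $k$, with $x^k$ a positive multiple of $\varsigma_ky_k$. Put $\epsilon=(kN_k)^{-2}$. We abandon the construction unless the stamps in this sweep of the earlier recruits are more than $2\epsilon$ from one another and from $k$, $k+\frac12$, and $k+1$.

Consider an earlier recruit $i$ whose half-space does not contain the resting direction at its stamp. It was recruited in a sweep $j$ with $j+J_j<k$, so the plan supplies a detour for its wall. Negate the detour if necessary, so that it starts at the resting direction. If it is a visit, assign the moves up to the vertex on the wall to the interval of length $\epsilon$ before the stamp, and the other moves to the interval of length $\epsilon$ after it. The projection on $C_i$ will then have no effect. If it is a rebound, the projection on $C_i$ itself will perform the first move, and we assign the second move to the interval after the stamp.

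Assign $\varsigma_k$ times route (i) to $(k+\frac12,k+\frac12+\epsilon)$, and $-\varsigma_k$ times route (ii) to $(k+1-\epsilon,k+1)$. All these intervals are disjoint and contain no stamp of an earlier recruit. At most $N_k$ moves have been assigned, so we can give them disjoint \emph{slots} of length $\epsilon/N_k$ inside their intervals, in the correct order.

For each assigned move, choose in each of the next $J_k$ sweeps a half whose resting direction lies in the move's half-space. Recruit the least index in $(m_{k-1},m_k]$ whose stamp in sweep $k$ is in the slot and whose next $J_k$ stamps are in the chosen halves. Give this index the move's half-space. We abandon the construction if there is no such index.

If the construction is never abandoned, the direction of $x(t)$ follows the chosen routes exactly, and $x^{k+1}$ is a positive multiple of $\varsigma_{k+1}y_{k+1}$. Each move of the plan is performed at most once, and multiplies the norm by $1-l^2/2\geq e^{-l^2}$. So the norms have a positive limit.

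It remains to bound the probability of abandoning the construction in sweep $k$. Write $U_{i,j}=(\beta_{i,j}+V_{i,j})/2$, with independent fair bits $\beta_{i,j}$ and uniform variables $V_{i,j}$. All decisions before sweep $k$ depend only on the bits and on the $V_{i,j}$ with $j<k$. The stamps can fail to be separated only if two of the recruits' variables $V_{i,k}$ are within $4\epsilon$ of each other, or one is within $4\epsilon$ of $\{0,1\}$. This has probability at most $8N_k^2\epsilon=8k^{-2}$.

The slots and chosen halves depend only on the stamps of indices at most $m_{k-1}$. Given those stamps, the new indices suit a given slot independently, each with probability $2^{-J_k}\epsilon/N_k$. By \eqref{supply}, some slot is left unfilled with probability at most $N_ke^{-kN_k}\leq e^{-k}$.
\end{proof}

The probability in Lemma~\ref{realize} tends to $1$ as $k_0\to\infty$. To prove either divergence theorem, it is therefore enough to give, for every large $k_0$, a plan of finite cost in which $(y_k)$ converges and \eqref{supply} holds.

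\subsection{Proof of the Planar Divergence Theorem}

Choose $\theta>1$ and $\epsilon>0$ with $2^\theta e^{4\epsilon}<a$. Put $y_k=(1,0)$ and $J_k=\lceil\theta k\rceil$. Let $A_k$ be the number of walls that require a detour in round $k$, and let $L=k^2(A_k+1)$. Route (i) follows a semicircle in $L$ equal moves, and route (ii) is empty. For each of the $A_k$ walls we use a visit that follows the unit circle to a nearest point of the wall in $L$ equal moves and returns in the same way. (The visit is empty if the wall contains $y_k$.)

Round $k$ costs at most $(2A_k+1)\pi^2/L\leq2\pi^2/k^2$, so the total cost is finite. Since $A_k$ is nondecreasing, $N_k\leq2k^3(A_k+1)^2$. The walls counted by $A_k$ were created before round $k/(1+\theta)$. So if $N_j\leq e^{\epsilon j}$ for $k_0\leq j<k$, then
\[
N_k\leq8k^3e^{2\epsilon k/(1+\theta)}\leq e^{\epsilon k},
\]
provided $k_0$ is large. By induction this bound holds for all $k\geq k_0$. As $2^\theta e^{4\epsilon}<a$, it implies \eqref{supply} for large $k_0$.\qed

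\section{Spatial Divergence Theorem}

\begin{theorem}[Spatial Divergence Theorem]\label{spatialdiv}
Let $n\geq3$. Suppose $\gamma>1/2$ and $m_k-m_{k-1}\geq\exp(k^\gamma)$ for all large $k$. Then almost surely there is a problem in $\R^n$ on which the iterates of the random schedule have exactly two cluster points. Each of its sets is either $\R^n$ or a half-space whose boundary contains $0$.
\end{theorem}

We may assume $n=3$, since we can multiply each set by $\R^{n-3}$. The difficulty is that we can now afford a delay $J_k$ of only about $\sqrt k$. In the planar plan the number of walls is squared after each delay, which would be far too often. In space we will approach walls along small circles around a pole $c$. The walls created in this way almost contain $c$. When the resting point is then brought closer to $c$, they can be handled by rebounds, each of which creates only one wall.

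\subsection{Three Kinds of Route}

Let $c,u,w$ be an orthonormal basis of $\R^3$, and put $\Gamma(\phi)=c\cos\phi+u\sin\phi$. Every wall we create will have a normal $w+b$ with $b\perp w$. We call $\|b\|$ its \emph{tilt} and $|b\cdot c|$ its \emph{offset}. Its \emph{residual at} $\rho\geq0$ is $|b\cdot\Gamma(\rho)|$. Since $\|\Gamma(\rho)-c\|\leq\rho$,
\begin{equation}\label{residual}
\text{residual at }\rho\ \leq\ \text{offset}+\rho\times\text{tilt}.
\end{equation}
In the next three lemmas, $\epsilon_0>0$ is a sufficiently small absolute constant, and all implied constants are absolute. The first lemma uses the slow drift of projections that alternate between nearly parallel surfaces, a mechanism familiar from Hundal's example \cite{Hund04}.

\begin{lemma}[Zigzags]\label{zigzag}
Let $0<v\leq\epsilon_0$ and $0<h\leq4$, let $\phi_0,\phi_1\in[-h,h]$, and let $L\geq v^{-2}$ be an integer. There is a route from $\Gamma(\phi_0)$ to $\Gamma(\phi_1)$ with at most $2L$ moves and cost $O(h^2/(Lv^2))$, whose walls have tilt $O(v)$ and offset $O(vh)$.
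\end{lemma}

\begin{proof}
We may assume $\phi_0\neq\phi_1$. Put $\alpha=(\phi_1-\phi_0)/(2L)$ and $\tau=|\alpha|/v$, so that $\tau\leq h/(Lv)\leq vh$. Use the vertices
\[
z_j=\Gamma(\phi_0+j\alpha)\cos\tau_j+w\sin\tau_j\qquad(0\leq j\leq2L),
\]
where $\tau_j=0$ for even $j$ and $\tau_j=\tau$ for odd $j$. Then $z_{j-1}-z_j=\pm\tau w-\alpha\Gamma'(\phi)+O(\tau^2)$ for some $\phi\in[-h,h]$. The cost is $O(L\tau^2)$. By \eqref{normal}, each wall has a normal $w\pm v\Gamma'(\phi)+O(\tau)$. Finally, $|\Gamma'(\phi)\cdot c|\leq h$.
\end{proof}

\begin{lemma}[Arcs]\label{arc}
Let $0<\rho\leq1$, and let $W$ have tilt at most $\epsilon_0\rho$ and residual $r$ at $\rho$. For every positive integer $L$ there is a visit for $W$ at $\Gamma(\rho)$ with at most $2L$ moves and cost $O(r^2/L)$, whose walls have tilt $O(r/\rho)$ and offset $O(r/L)$.
\end{lemma}

\begin{proof}
If $r=0$, use the empty route. Otherwise let $w+b$ be the normal of $W$, and put
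\[
z(\psi)=c\cos\rho+(u\cos\psi+w\sin\psi)\sin\rho,\qquad f(\psi)=(w+b)\cdot z(\psi).
\]
We have $|f(0)|=r\leq\epsilon_0\rho$, and $f'(\psi)=(\cos\psi-(b\cdot u)\sin\psi)\sin\rho\geq\rho/2$ for $|\psi|\leq2\epsilon_0$. So $f$ has a zero $\psi_*$ with $|\psi_*|\leq2r/\rho$. Go out and back through the points $z(j\psi_*/L)$, $0\leq j\leq L$. Each move has length $l\leq2r/L$ and is parallel to $w\cos\psi-u\sin\psi$ for some $|\psi|\leq|\psi_*|$. By \eqref{normal}, its wall has a normal $w\cos\psi-u\sin\psi+O(l)$. The assertions follow.
\end{proof}

\begin{lemma}[Rebounds]\label{rebound}
Let $W$ have tilt $\tau\leq\epsilon_0$ and residual $r$ at $\rho$. There is a detour for $W$ at $\Gamma(\rho)$ of cost $O(r^2)$ that creates at most one wall. This wall has tilt at most $\tau$ and offset at most $\rho\tau$.
\end{lemma}

\begin{proof}
If $r=0$, use the empty visit. Otherwise use the rebound. Its cost is $O(r^2)$, since $y=\Gamma(\rho)$ is within distance $r$ of $W$. By \eqref{normal}, the wall of its second move is normal to the component of $w+b$ orthogonal to $y$. This component is $w+b'$, where $b'=b-(b\cdot y)y$. We have $\|b'\|\leq\tau$ and $|b'\cdot c|=|b'\cdot(c-y)|\leq\rho\tau$.
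\end{proof}

\subsection{Proof of the Spatial Divergence Theorem}

Fix $0<\eta\leq1/4$ with $\frac12+2\eta<\gamma$. We divide the rounds $k\geq k_0$ into \emph{phases} $g=1,2,\ldots$. If phase $g$ begins at round $K$, put
\[
J=\lceil K^{1/2}\rceil,\qquad S=\lceil K^{1/2+\eta}\rceil,\qquad R=\lceil\exp(K^\eta)\rceil,\qquad v=R^{-6S}.
\]
The phase consists of $S$ \emph{epochs} $s=0,\dots,S-1$, each of $J$ rounds. We set $J_k=J$ throughout the phase, so a wall needs no detour in the epoch in which it is created. We will give it a detour in every round of every later epoch.

Primes will indicate the parameters of the next phase. Since $K'\geq K^{1+\eta}$, taking $k_0$ large ensures that in every phase
\[
2^g\leq K,\qquad SJ\leq K^2,\qquad S\geq7,\qquad R'\geq R^{15}.
\]
We write $X\preceq Y$ if $X\leq K^CY$ for an absolute constant $C$. Only finitely many such constants occur, so we may also assume that $K^C\leq R^{1/2}$ for each of them. Summing over the rounds of a phase preserves an estimate of this form.

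In phase $g$ we use the basis
\[
c=(0,0,1),\qquad u=(-\sin2^{-g},\cos2^{-g},0),\qquad w=(\cos2^{-g},\sin2^{-g},0).
\]
The tilt and offset of a wall always refer to the basis of the phase that created it. In epoch $s$ we take $y_k=\Gamma(\rho_s)$, where
\[
\rho_0=0,\qquad\rho_s=R^{-S-4s}\quad(s\geq1).
\]
Thus $y_k\to c$. Also, $y_{k+1}$ lies on the current great circle $\Gamma$ even in the last round of the phase, since the next phase begins at $c$.

Call the walls of earlier phases \emph{inherited}. We construct the phases inductively, maintaining the following condition, which is vacuous in phase $1$.
\begin{itemize}
\item[\textbf{H}:] There are at most $R^S$ inherited walls, and the sum of their squared offsets is at most $R$. Those created in phase $j$ have tilt at most $2^{-j-3}$.
\end{itemize}

\subsubsection*{Inherited Walls}
Let $W$ be a wall from phase $j<g$, and let $\nu$ be its normal of the form $w+b$ in the basis of that phase. By \textbf{H},
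\[
\nu\cdot u\geq\sin(2^{-j}-2^{-g})-2^{-j-3}\geq2^{-j-3}\geq1/(4K).
\]
So $W$ contains a point $\Gamma(\phi_W)$, where $|\phi_W|<\pi/2$ and $|\phi_W|$ is at most $4K$ times the offset of $W$. In each round, the visit for $W$ consists of a zigzag to this point and a zigzag back, with $h=|\phi_W|+R^{-S}$. Routes (i) and (ii) are zigzags with $h=4$. All zigzags have $L=R^2v^{-2}$, and we call their walls \emph{primary}.

By \textbf{H}, the zigzags of one round satisfy $\sum h^2\preceq R$. Each costs $O(h^2/R^2)$, so the total cost of the zigzags in the phase is $\preceq R^{-1}$.

Let $0\leq\rho\leq R^{-S}$. By Lemma~\ref{zigzag} and \eqref{residual}, each wall of a zigzag has residual $O(vh)$ at $\rho$. The squared residuals of that zigzag's walls therefore add up to $O(R^2h^2)$. Over the whole phase we obtain
\begin{equation}\label{primary}
\sum_{\text{primary walls}}(\text{residual at }\rho)^2\preceq R^3\qquad(0\leq\rho\leq R^{-S}).
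\end{equation}

\subsubsection*{Primary Walls}
In each round of epoch $s\geq1$, give every primary wall from an earlier epoch of this phase the visit of Lemma~\ref{arc}, with $L=R^4$. The lemma applies because primary walls have tilt $O(v)$ and $v/\rho_s\leq R^{-S}$. Call the walls created by these arcs \emph{secondary}. A residual never exceeds the tilt, so they have tilt $O(v/\rho_s)=O(R^{-S})$. By \eqref{primary}, the arcs of epoch $s$ and their walls satisfy
\begin{equation}\label{arcs}
\textstyle\sum\text{cost}\preceq R^{-1},\qquad\sum\text{offset}^2\preceq R^{-1},\qquad\sum\text{tilt}^2\preceq R^7\rho_s^{-2}.
\end{equation}

\subsubsection*{Secondary Walls}
In each round, give every secondary wall from an earlier epoch of this phase the detour of Lemma~\ref{rebound}. The walls so created are also called secondary. Their tilts are still $O(R^{-S})$, with the same constant, since rebounds do not increase tilt.

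Let $T_s$ be the sum of the squared tilts of the secondary walls created in this phase before epoch $s$. Then $T_1=0$. By \eqref{arcs} and Lemma~\ref{rebound}, there is an absolute constant $C$ such that
\[
T_{s+1}\leq(1+J)T_s+K^CR^7\rho_s^{-2}\qquad(1\leq s<S).
\]
Now $\rho_{s+1}^2=R^{-8}\rho_s^2$ and $(1+J)R^{-8}\leq1/2$. Hence $\rho_{s+1}^2T_{s+1}\leq\frac12\rho_s^2T_s+K^CR^{-1}$, and by induction
\begin{equation}\label{tilts}
\rho_s^2T_s\leq2K^CR^{-1}\qquad(1\leq s<S).
\end{equation}

The walls created by the rebounds of one round of epoch $s$ have squared offsets adding up to at most $\rho_s^2T_s$. With \eqref{arcs} and \eqref{tilts}, this gives
\begin{equation}\label{offsets}
\sum_{\text{secondary walls}}\text{offset}^2\preceq R^{-1}
\end{equation}
over the whole phase. By Lemma~\ref{rebound}, \eqref{residual}, \eqref{tilts}, and \eqref{offsets}, the total cost of the rebounds in the phase is $\preceq R^{-1}$.

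\subsubsection*{Completion of the Proof}
We verify \textbf{H} for the next phase. Each round has at most $2R^S+2$ zigzags, so the number of primary walls is $\preceq R^{13S+2}$. The number of walls created by arcs is then $\preceq R^{13S+6}$. In each epoch, rebounds multiply the number of existing secondary walls by at most $1+J\leq R$. So the number of secondary walls is $\preceq R^{14S+6}$. Including the inherited walls, we have
\begin{equation}\label{count}
N_k\leq R^{15S}\leq(R')^{S'}
\end{equation}
throughout the phase. By \textbf{H}, \eqref{offsets}, and \eqref{primary} with $\rho=0$, the sum of all squared offsets is at most $R^4\leq R'$. Every new wall has tilt $O(R^{-S})\leq1/(8K)\leq2^{-g-3}$. Thus \textbf{H} is preserved, and the plan is defined for all rounds.

Each phase has cost $\preceq R^{-1}$, and hence at most $R^{-1/2}$. As $R'\geq R^{15}$, the total cost is finite. Finally, \eqref{count} and $K\leq k$ give
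\[
\log\bigl(2^{J_k}k^3N_k^4\bigr)\leq J+3\log k+60S\log R=O(k^{1/2+2\eta}).
\]
Since $\frac12+2\eta<\gamma$, condition \eqref{supply} holds when $k_0$ is large. The theorem now follows from Lemma~\ref{realize} and the remark after it.\qed

\section{Discussion and Conclusion}

For strings that run once through a growing pool, the permissible growth depends on what is required of the orders. If every schedule must solve every problem, condition \eqref{harmonic} from \cite{KPH19} is the right one. If a random schedule need only solve a problem fixed beforehand, there is no restriction. If one typical schedule must solve every problem, the thresholds are those of Corollary~\ref{thresholds}: the base $2$ in the plane, and the exponent $\gamma=1/2$ in every higher dimension.

The two proofs concerning $\gamma=1/2$ reflect the same count. Among $m$ new indices one can find some whose stamps are convenient for about $\log m$ sweeps, and Lemma~\ref{dispersed} limits any longer run of such luck. The volume in Lemma~\ref{volume} can be doubled only $O(\log m)$ times. So convergence can be resisted for about $(\log m)^2$ sweeps, and the shrinking circles of Theorem~\ref{spatialdiv} come close to attaining this.

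We have not decided what happens in dimensions $n\geq3$ when $(\log m_k)/\sqrt k$ tends to infinity more slowly than every positive power of $k$. Our theorems also concern a single string per iteration, and we do not know whether averaging several independently ordered strings changes the thresholds.

\end{document}
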